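# Resampling certifies universality: a necessary and sufficient condition on the design in high-dimensional regularized regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the design matrices on which regularized least squares behaves as it does on a Gaussian or rotationally invariant design with the same spectrum. A design has this property exactly when resampling its columns changes its spectrum by free multiplicative convolution with the count law. We first show that, for every fixed matrix, the log-determinant residual of the resampling law is a relative entropy. It bounds the distance of a ridge smoother from a multiple of the identity, measured by fourth powers of the entries. Second, we prove that the vanishing of these distances implies universality for strongly convex separable penalties. Earlier results for general spectra required a bounded operator norm and entries of order $N^{-1/2+\varepsilon}$; we need no operator norm bound and no rate. Third, we prove that the condition is necessary. In particular, a design with the Marchenko–Pastur spectrum behaves like a Gaussian design if and only if a random half of its columns also has the Marchenko–Pastur spectrum. The results concern strongly convex penalties and do not cover exact $\ell_1$ recovery.

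## 1 Introduction

Two designs with the same singular values can give one estimator very different errors. A Gaussian matrix mixes all the coefficients, while the diagonal matrix of its singular values treats each one separately. Yet formulas derived for Gaussian or Haar matrices often remain accurate on sparse, structured and nearly deterministic designs. Donoho and Tanner [2] documented this for $\ell_1$ phase transitions and asked which matrix ensembles belong to the universality class. For regularized regression, Dudeja, Sen and Lu [6] gave a sufficient condition that allows an arbitrary spectrum. We find the exact class.

The method comes from particle filtering. Song et al. [1] describe resampling of a Gaussian ensemble as free multiplicative convolution with a law computed from the counts. They divide that law out and use a forward residual to diagnose failures of their model. We apply resampling deliberately, as a probe of an arbitrary design $X\in\mathbb R^{n\times N}$. Let $K=X^\top X$ have limiting spectral law $H$, and let $D$ be a diagonal matrix of counts with law $\nu$. The probe asks whether
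$$
\mu_{D^{1/2}KD^{1/2}}\Rightarrow H\boxtimes\nu. \tag{1}
$$

A spectral test can decide a nonlinear question because the Jacobian of an iterative estimator is built from functions of $K$ and random diagonal matrices. These diagonal matrices act as resampling counts, except that they depend on the data. We show that a design which passes (1) for one law of independent counts is also asymptotically free from these dependent weights. That freeness determines the limiting law of the estimator.

### 1.1 Earlier work and what it leaves open

*Universality in regression.* Universality is known for independent entries under moment assumptions [3, 4], and for independent sub-Gaussian rows that satisfy a pointwise central limit theorem [5]. The closest result is [6]. It assumes random column signs, $\|K\|=O(1)$, and
$$
\max_{i,j}\bigl|(K^k)_{ij}-N^{-1}\operatorname{tr}(K^k)\,\delta_{ij}\bigr|\lesssim N^{-1/2+\varepsilon}\quad\text{for all }k\ge1,\ \varepsilon>0. \tag{2}
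$$
Conditions of the same type give universality of message passing [7, 8], and [9] studies deterministic matrices through their traffic distributions. Formulas for the rotationally invariant limit appear in [10]. We know of no earlier condition shown to be both necessary and sufficient for universality of regularized regression.

*Subsampling of fixed matrices.* Haikin, Zamir and Gavish [11] observed (1) for equiangular tight frames. Proofs under incoherence assumptions are in [12, 13]. The sum of fourth powers of the inner products appears in the fourth spectral moment of a random subframe [14], and entrywise products are a known obstruction to freeness [15]. Freeness between data and weights is the standing assumption behind the equivalence of subsampling and ridge regularization in [16]. We characterize (1) for every spectrum.

*Determinants.* Expected determinants under subsampling were used for capacity bounds in [17] and define finite free convolution [18]. Entropic formulas for free convolutions are given in [19]. We also use the determinantal averaging identity of Dereziński and Mahoney [20] and the martingale argument of Pemantle and Peres [21]. What we add is the identification of the residual with a relative entropy and the resulting control of individual entries.

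*Gaussian limits of iterations.* We use the divergence-free iterations of orthogonal and vector approximate message passing [22, 23]. Reducing general first-order methods to such iterations follows [24, 6]. In place of the moment expansions of [6–9], we use Gaussian integration by parts in the manner of [25, 26].

There are three contributions.

1. **A certificate for every fixed matrix.** The residual of (1) is nonnegative and can be estimated from one resample. It bounds both the failure of flatness and the error made by replacing resampling with ridge regularization (Theorem 2).
2. **Universality without a delocalization rate.** Flatness, an averaged $o(1)$ condition, replaces (2) and the operator norm bound (Theorem 3).
3. **The converse.** Every universal design is flat (Theorem 4), so the class cannot be enlarged.

**Table 1.** Scope of the closest earlier theorem and of Theorem 1.

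| | Dudeja, Sen and Lu [6] | Theorem 1 |
|---|---|---|
| Size of $K$ | bounded operator norm | bounded normalized trace |
| Centered entries | all $O(N^{-1/2+\varepsilon})$ | fourth powers sum to $o(N)$ |
| Status of the condition | sufficient | necessary and sufficient |

Section 2 states the characterization, Section 3 develops the certificate, and Section 4 treats regression. Section 5 applies the result to particular designs. The supplement after the references contains the proofs.

## 2 The resampling law and the flatness condition

### 2.1 Notation

**Matrices.** We write $\mu_A$ for the empirical spectral distribution of $A$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\circ$ is the entrywise product. For a possibly random $N\times N$ matrix, set
$$
\|W\|_{[4]}:=\Bigl(\frac1N\,\mathbb E\sum_{i,j}W_{ij}^4\Bigr)^{1/4}.
$$
This norm is at most the essential supremum of $\|W\|$ and at least $N^{-1}\sum_i\mathbb E|W_{ii}|$. A sequence of matrices is *null* if $\|W\|_{[4]}\to0$.

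**Transforms.** For a law $\mu$ on $[0,\infty)$ and $a>0$, put
$$
\pi_\mu(a):=\int\frac{ax}{1+ax}\,\mu(dx),\qquad \Pi_a:=aK(I+aK)^{-1}.
$$
Thus $\Pi_a$ is the ridge smoother at penalty $1/a$. The space $C[0,\infty]$ consists of the continuous functions on $[0,\infty)$ with a finite limit at infinity. For $\varphi$ in it, write $\varphi^\circ:=\varphi-\int\varphi\,dH$.

### 2.2 Assumptions

**(G) (design)** $X=X_N$ is deterministic, $\sup_N N^{-1}\operatorname{tr}K<\infty$, and $\mu_K\Rightarrow H\ne\delta_0$.

**(W) (counts)** A *count law* is a law $\nu$ on $[0,\infty)$ that has finite mean and is not a point mass. The counts $w_i$ are i.i.d. with law $\nu$. We put $D=\operatorname{diag}(w)$ and $K_D=D^{1/2}KD^{1/2}$.

**(R) (regression)** Let $S=\operatorname{diag}(s_i)$ have independent uniform signs, let the $\beta_i$ be i.i.d. with finite second moment, and let $\xi\sim\mathcal N(0,I_n)$. These are mutually independent. For $\sigma\ge0$,
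$$
y=XS\beta+\sigma\xi,\qquad \hat\beta=\arg\min_b\Bigl\{\tfrac12\|y-XSb\|^2+\sum_i\rho(b_i)\Bigr\}.
$$
The penalty $\rho:\mathbb R\to\mathbb R$ satisfies $\rho(x)\le C(1+x^2)$, and $\rho(x)-\lambda x^2/2$ is convex for some $\lambda>0$. Performance is measured by
$$
\mathcal R_N:=\frac1N\sum_i h(\beta_i,\hat\beta_i),\qquad |h(u)-h(v)|\le C(1+|u|+|v|)\,|u-v|.
$$

*Interpretation.* (R) includes the elastic net and the mean squared error. The random signs are those of [6]. They have no effect on the law of $\mathcal R_N$ when the prior is symmetric and $\rho$ and $h$ are even.

We call $X$ **universal** if, for every choice in (R), $\mathcal R_N$ has the same limit in probability as for the design $XO$, with $O$ an independent Haar orthogonal matrix. The latter limit exists by Theorem 3.

### 2.3 The characterization

We call $X$ **flat** if, for every $a>0$,
$$
\frac1N\sum_{i,j}\bigl((\Pi_a)_{ij}-\pi_H(a)\,\delta_{ij}\bigr)^4\to0. \tag{3}
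$$

**Lemma 1 (Basic properties of flatness).** *Assume (G).*

*(i) If (3) holds for a set of values of $a$ with an accumulation point in $(0,\infty)$, then $\varphi^\circ(K)$ is null for every $\varphi\in C[0,\infty]$. In particular, $X$ is flat.*

*(ii) The design $XO$ satisfies (3) in expectation.*

*Proof.* Supplement, S-A.

**Theorem 1 (The universality class).** *Under (G) the following are equivalent.*

*(a) $X$ is flat.*

*(b) For some count law $\nu$, $\mu_{K_D}\Rightarrow H\boxtimes\nu$ in probability.*

*(c) For every count law $\nu$, $\mu_{K_D}\Rightarrow H\boxtimes\nu$ in probability.*

*(d) $X$ is universal.*

*Proof.* Corollary 1 gives (b)⇒(a), Corollary 2 gives (a)⇒(c), and (c)⇒(b) is trivial. Theorems 3 and 4 give (a)⇔(d). □

**Remark 1 (Bootstrap and fixed-size subsamples).** Independent counts may be replaced by exchangeable integer counts whose empirical law tends to $\nu$ in probability. Condition on the realized counts, as in [1], and on an i.i.d. sample from $\nu$. The two lists can be matched in all but $o_p(N)$ places. A common uniform permutation then couples the two models. The resulting matrices $K^{1/2}DK^{1/2}$ differ in rank $o_p(N)$, so their spectra have the same limits.

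**Remark 2 (Random designs).** Theorem 1 also holds for random $X$ independent of the other variables, with $N^{-1}\operatorname{tr}K=O_p(1)$ and all limits in probability. Each implication uses only countably many limits as hypotheses. If its conclusion failed with probability bounded below along a subsequence, we could select realizations of $X_N$ that satisfy the hypotheses and violate the conclusion.

## 3 The residual as a certificate

### 3.1 Dividing out the count law

Fix $N$, a matrix $K\ne0$, a count law $\nu$ and $t>0$. Define $\pi\in(0,1)$ and $a,\ell>0$ by
$$
\pi=\pi_{\mu_K\boxtimes\nu}(t)=\pi_{\mu_K}(a)=\pi_\nu(\ell).
$$

**Lemma 2 (The free prediction).** *These numbers exist, are unique, and satisfy $t=a\ell(1-\pi)/\pi$. Moreover,*
$$
\int\log(1+tx)\,(\mu_K\boxtimes\nu)(dx)=\frac1N\log\det(I+aK)+\mathbb E\log(1+\ell w_1)+\log(1-\pi). \tag{4}
$$

*Proof.* Supplement, S-B.

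The *residual* is
$$
\Delta_N(t):=\int\log(1+tx)\,(\mu_K\boxtimes\nu)(dx)-\frac1N\,\mathbb E\log\det(I+tK_D).
$$

### 3.2 An exact identity and its consequences

Split the count law as $\nu=\pi\nu_1+(1-\pi)\nu_0$, where
$$
\nu_1(dw)=\frac{\ell w}{\pi(1+\ell w)}\,\nu(dw),\qquad \nu_0(dw)=\frac{\nu(dw)}{(1-\pi)(1+\ell w)}.
$$
Let $P=\nu^{\otimes N}$. Define a second law $Q$ on count vectors in two steps. First draw $T\subseteq\{1,\dots,N\}$ with probability $\det(aK_{T,T})/\det(I+aK)$. Then draw the $w_i$ independently, from $\nu_1$ if $i\in T$ and from $\nu_0$ otherwise. Finally, put
$$
\theta:=\frac{\operatorname{Var}_\nu\bigl(\ell w/(1+\ell w)\bigr)}{\pi(1-\pi)}\in(0,1].
$$

**Theorem 2 (Finite-sample certificate).** *For every $X\neq0$, every count law and every $t>0$:*

*(i) $\Delta_N(t)=N^{-1}\mathrm{KL}(P\,\|\,Q)\ge0$;*

*(ii) $\|\Pi_a-\pi I\|_{[4]}^4\le4\theta^{-2}\sqrt{\Delta_N(t)}$;*

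*(iii) $N^{-1}\bigl\|\mathbb E(I+tXDX^\top)^{-1}-(I+aXX^\top)^{-1}\bigr\|_*\le2\sqrt{\Delta_N(t)}$.*

*Replacing the expectation in $\Delta_N(t)$ by a single draw gives an unbiased estimate with variance at most $t\,\mathbb E[w_1]\operatorname{tr}K/N^2$.*

*Proof.* Supplement, S-C.

The fourth power has a direct explanation. The set $T$ is determinantal with kernel $\Pi_a$, so the indicators of $i$ and $j$ have covariance $-(\Pi_a)_{ij}^2$. Under $P$ the counts are independent, and a small relative entropy forces the squares of these covariances to have a small sum.

When the columns of $X$ are read as data points, part (iii) says that averaging over resamples acts as a change of ridge penalty, with an explicit error.

**Corollary 1 (One count law suffices).** *Under (G), statement (b) of Theorem 1 implies (a).*

*Proof.* Supplement, S-C.

## 4 From flatness to regression and back

### 4.1 Weights that depend on the data

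Assume (G) and flatness. Let $g=(g^1,\dots,g^m)$ consist of a fixed number of independent standard Gaussian vectors in $\mathbb R^N$.

A *matrix letter* is a matrix $\varphi^\circ(K)$ with $\varphi\in C[0,\infty]$. A *diagonal letter* is a matrix $\operatorname{diag}(w(g))$, where $w:\mathbb R^{mN}\to\mathbb R^N$ is $C^1$ and, for a constant $L$ independent of $N$,
$$
\max_i|w_i|\le L,\qquad\|\partial w/\partial g\|\le L,\qquad\frac1N\sum_i(\mathbb Ew_i)^2\to0. \tag{5}
$$
The coordinates of $w$ may depend on each other and on $K$. A *reduced word* is a product of a fixed number of letters in which the two kinds alternate.

**Lemma 3 (Reduced words are null).** *Every reduced word that contains a matrix letter is null.*

**Corollary 2 (The resampling law).** *Under (G), statement (a) of Theorem 1 implies (c).*

*Proofs.* Supplement, S-D.

### 4.2 Gaussian coordinates

Let $\mathcal F$ be the class of odd $C^2$ functions $\mathbb R^k\to\mathbb R$, for any $k$, with bounded first and second derivatives. Such functions act on lists of vectors row by row.

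A *program* is a finite list $z=(z^1,\dots,z^k)$ of vectors in $\mathbb R^N$, each of one of the following forms. Its coefficients and functions do not depend on $N$.

- **(P0)** A linear combination of $g^1,\dots,g^m$. It has depth $0$.
- **(P1)** $Mx$, with $M$ a matrix letter and $x$ of depth $0$. It has depth $1$.
- **(P2)** $Mf(z^1,\dots,z^j)$, with $M$ a matrix letter, $f\in\mathcal F$ and $\mathbb E\nabla f(Z^1,\dots,Z^j)=0$. Its depth is one more than the largest depth of its arguments.

In (P2), the arguments are earlier vectors and $(Z^1,\dots,Z^j)$ is their Gaussian limit. The next proposition supplies this limit recursively. Write $z_i=(z_i^1,\dots,z_i^k)$.

**Proposition 1 (Gaussian limit of a program).** *Each program has a centered Gaussian vector $Z$, whose law depends only on $H$ and the program, such that for every flat design and every bounded continuous $f$,*
$$
\frac1N\sum_i\bigl|\mathbb Ef(z_i)-\mathbb Ef(Z)\bigr|\to0. \tag{6}
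$$
*Moreover, $N^{-1}\sum_iG(z_i)\to\mathbb EG(Z)$ in $L^1$ whenever $G$ has at most quadratic growth and is almost surely continuous at $Z$.*

*Proof.* Supplement, S-E.

### 4.3 Sufficiency and necessity

**Theorem 3 (Flat designs are universal).** *For each choice in (R) there is a constant $\Psi(H)$ such that $\mathcal R_N\to\Psi(H)$ in $L^1$ for every flat design satisfying (G). For any $X$ satisfying (G), the design $XO$ has the same limit in probability. If $\sup_N\|K\|<\infty$, the conclusions hold for every closed, proper, strongly convex penalty.*

*Proof.* Supplement, S-F.

**Theorem 4 (Universal designs are flat).** *Assume (G) and fix $a>0$. Take*
$$
\beta_i\sim\mathcal N(0,a),\qquad\sigma=1,\qquad\rho(x)=\frac{x^2}{2a}+\varepsilon\cos x,\qquad h(u,v)=\cos v.
$$
*If $X$ and $XO$ give the same limit of $\mathcal R_N$ for every rational $\varepsilon\in[0,1/a)$, then (3) holds at $a$.*

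*Proof.* Supplement, S-G.

By Lemma 1(i), applying Theorem 4 to rational $a$ gives flatness. Every failure of universality is therefore visible with a Gaussian signal and a small perturbation of the ridge penalty.

## 5 Consequences for particular designs

In this section $n/N\to c\in(0,\infty)$, and the *Gaussian design* has i.i.d. $\mathcal N(0,1/n)$ entries. The three corollaries are proved in S-H.

**Corollary 3 (Two spectra decide Gaussian behavior).** *Let $X$ be deterministic or random, with $N^{-1}\operatorname{tr}K=O_p(1)$. Suppose $\mu_K$ has the same Marchenko–Pastur limit as for the Gaussian design. Then all limits in (R) agree with those of the Gaussian design if and only if a uniformly random set of $\lfloor N/2\rfloor$ columns also has the same limiting Gram spectrum as in the Gaussian case.*

Call a sequence of random vectors $x\in\mathbb R^m$ *regular* if $\mathbb Exx^\top=I$ and $(x^\top Ax-\operatorname{tr}A)/m\to0$ in probability for every deterministic sequence $A$ of bounded operator norm.

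**Corollary 4 (Independent rows or columns).** *If the rows of $\sqrt n\,X$, or its columns, are i.i.d. copies of a regular vector, then all limits in (R) agree with those of the Gaussian design.*

This covers i.i.d. centered entries from a fixed law with unit variance and no higher moments. It also covers normalized sparse sign matrices with i.i.d. entries, provided the expected number of nonzero entries per row diverges, however slowly.

**Corollary 5 (Tight frames).** *Suppose the columns $x_i$ have unit norm and $XX^\top=(N/n)I$. Then $X$ is universal if and only if*
$$
\frac1N\sum_{i\ne j}\langle x_i,x_j\rangle^4\to0.
$$
*In particular, it suffices that $\max_{i\ne j}|\langle x_i,x_j\rangle|\to0$.*

For example, take a block-diagonal design whose blocks are equiangular tight frames of $b$ vectors in dimension $b/2$. The sum in Corollary 5 equals $1/(b-1)$, so the design is universal exactly when $b\to\infty$. Condition (2) requires $b=N^{1-o(1)}$.

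**Remark 3 (Low coherence is insufficient in general).** Let $K$ be the direct sum of two rotationally invariant blocks of equal size, with different compactly supported spectra of equal mean. Its diagonal is nearly constant and its off-diagonal entries are small. However, $\pi_{H_1}(a)\ne\pi_{H_2}(a)$ for some $a$, where $H_1,H_2$ are the two spectra. So (3) fails, and the design is not universal.

## 6 Limitations and conclusion

### 6.1 Where the results stop

1. **Strong convexity.** The lasso without a ridge term and the exact recovery thresholds of [2] are not covered. Neither is Bayes-optimal estimation for general priors.
2. **The statistical model.** We assume squared loss, Gaussian noise, an i.i.d. signal and random column signs.
3. **The meaning of necessity.** Universality refers to the whole family (R). A design that is not flat may still match one particular prediction.
4. **Rates.** Theorem 2 holds at every size, but Theorem 3 gives no rate of convergence. We do not claim that the square roots in Theorem 2 are optimal.

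Within this model, a design has the regression behavior of its randomly rotated version exactly when it has the same resampled spectrum. One count law is enough to decide this, and the log-determinant residual measures the discrepancy.

# Supplementary material: detailed proofs

## S-A. Proof of Lemma 1 (basic properties)

*Part (i).* The functions $\varphi\in C[0,\infty]$ for which $\varphi^\circ(K)$ is null form a linear subspace. It is closed, because $\|\varphi^\circ(K)\|_{[4]}\le2\|\varphi\|_\infty$. It contains the constants and $(1+ax)^{-1}$ for the given values of $a$.

Suppose a finite signed measure on $[0,\infty]$ annihilates this subspace. Its restriction to $[0,\infty)$ has zero Stieltjes transform by the identity theorem, so that restriction vanishes. Testing against the constant $1$ removes the mass at infinity. By the Hahn–Banach theorem, the subspace is all of $C[0,\infty]$.

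*Part (ii).* The matrix $M=\Pi_a-\pi_{\mu_K}(a)I$ has trace zero and norm at most $1$. For the columns $o_i$ of $O$,
$$
\mathbb E(o_i^\top Mo_i)^4\le\mathbb E(o_i^\top Mo_i)^2=\frac{2\operatorname{tr}M^2}{N(N+2)}\le\frac2N.
$$
For $j\ne i$, given $o_i$, the vector $o_j$ is uniform on the unit sphere of $o_i^\perp$. Hence $\mathbb E(o_i^\top Mo_j)^4\le3/(N-1)^2$. Thus $\|O^\top MO\|_{[4]}^4=O(1/N)$, and $\pi_{\mu_K}(a)\to\pi_H(a)$ finishes the proof. □

## S-B. Proof of Lemma 2 (the free prediction)

We use three facts from [27], for laws on $[0,\infty)$ other than $\delta_0$.

- The operation $\boxtimes$ is jointly weakly continuous.
- $(\mu\boxtimes\nu)(\{0\})=\max\{\mu(\{0\}),\nu(\{0\})\}$.
- The transform $S_\mu(-p)=\frac{1-p}{p}\,\pi_\mu^{-1}(p)$ satisfies $S_{\mu\boxtimes\nu}(-p)=S_\mu(-p)S_\nu(-p)$ for $0<p<1-(\mu\boxtimes\nu)(\{0\})$.

Each $\pi_\mu$ is an increasing bijection from $(0,\infty)$ onto $(0,1-\mu(\{0\}))$. So $a$ and $\ell$ exist and are unique, and the third fact reads $t=a\ell(1-\pi)/\pi$. Letting $t\downarrow0$ in this relation shows that first moments multiply under $\boxtimes$.

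Both sides of (4) tend to $0$ as $t\downarrow0$. The differential of the left side is $\pi\,d\log t$. That of the right side is
$$
\pi\,d\log a+\pi\,d\log\ell-\frac{d\pi}{1-\pi}.
$$
These agree because $d\log t=d\log a+d\log\ell-d\pi/(\pi(1-\pi))$. □

## S-C. Proofs of Theorem 2 and Corollary 1 (the certificate)

*Step 1 (the identity).* Sum over $T$, use $t=a\ell(1-\pi)/\pi$, and expand the determinant in principal minors:
$$
\frac{dQ}{dP}(w)=\frac{\sum_T\det(K_{T,T})\prod_{i\in T}tw_i}{\det(I+aK)(1-\pi)^N\prod_i(1+\ell w_i)}
=\frac{\det(I+tK_D)}{\det(I+aK)(1-\pi)^N\prod_i(1+\ell w_i)}. \tag{S1}
$$
Taking $-\mathbb E_P\log$ and using (4) proves (i).

*Step 2 (concentration under $Q$).* We use the following properties of determinantal measures; see [28].

The set $T$ is determinantal with kernel $\Pi=\Pi_a$, meaning that $\Pr(A\subseteq T)=\det\Pi_{A,A}$ for all $A$. For any kernel with $0\preceq\Pi\preceq I$, conditioning on $i\in T$ or on $i\notin T$ leaves a determinantal measure on the other indices. The respective kernels are
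$$
\Pi'-\frac{vv^\top}{\Pi_{ii}}\qquad\text{and}\qquad\Pi'+\frac{vv^\top}{1-\Pi_{ii}},
$$
where $\Pi'$ omits row and column $i$, and $v=(\Pi_{ji})_{j\ne i}$. Finally, if two kernels are ordered in the positive semidefinite order, their random sets can be coupled so that one contains the other.

Since $\Pi^2\preceq\Pi$,
$$
\sum_{j\ne i}\Pi_{ij}^2\le\Pi_{ii}(1-\Pi_{ii})\le\tfrac14. \tag{S2}
$$
The two conditional kernels are therefore ordered, and their traces differ by at most $1$. The coupled sets differ in at most one point on average.

Now reveal the indicators of $T$ one at a time. For a function that is $1$-Lipschitz in Hamming distance, each Doob martingale increment has conditional range at most $2$. If the revealed indicator is conditionally deterministic, the increment is zero. By Hoeffding's lemma, the centered log moment generating function is at most $Ns^2/2$.

Let $f(w)$ change by at most $1$ when one coordinate changes. Then $\mathbb E_Q[f\mid T]$ is $1$-Lipschitz in $T$. Given $T$, the bounded differences inequality contributes a further $Ns^2/8$. Thus
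$$
\log\mathbb E_Qe^{s(f-\mathbb E_Qf)}\le5Ns^2/8\qquad(s\in\mathbb R).
$$
The Donsker–Varadhan inequality gives $s(\mathbb E_Pf-\mathbb E_Qf)\le N\Delta+5Ns^2/8$, where $\Delta=\Delta_N(t)$. Optimizing over $s$ yields
$$
|\mathbb E_Pf-\mathbb E_Qf|\le N\sqrt{5\Delta/2}\le2N\sqrt\Delta. \tag{S3}
$$

*Step 3 (flatness).* Put $u_i=\ell w_i/(1+\ell w_i)-\pi$ and $d_i=\Pi_{ii}-\pi$. Under $P$ the $u_i$ are independent and centered. Under $Q$ they are independent given $T$, with conditional means $\theta(\mathbf 1_{i\in T}-\pi)$. Hence
$$
\mathbb E_Qu_i=\theta d_i,\qquad\mathbb E_Qu_iu_j=\theta^2(d_id_j-\Pi_{ij}^2)\quad(i\ne j).
$$
Applying (S3) to $\sum_i\operatorname{sign}(d_i)u_i$ gives $N^{-1}\sum_i|d_i|\le2\sqrt\Delta/\theta$.

By (S2), the function $2\sum_{i\ne j}\Pi_{ij}^2u_iu_j$, summed over ordered pairs, also has differences at most $1$. Applying (S3) to it gives
$$
\frac1N\sum_{i\ne j}\Pi_{ij}^4\le\frac{\sqrt\Delta}{\theta^2}+\frac1N\sum_{i\ne j}\Pi_{ij}^2d_id_j\le\frac{\sqrt\Delta}{\theta^2}+\frac1{4N}\sum_i|d_i|.
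$$
Since $d_i^4\le|d_i|$ and $\theta\le1$, part (ii) follows.

*Step 4 (the averaged resolvent).* Let $R(w)=(I+tXDX^\top)^{-1}$. The adjugate of $I+tXDX^\top$ is affine in each $w_i$ separately. Write (S1) as
$$
dQ=\frac{\det(I+tXDX^\top)}{\det(I+aXX^\top)}\,d\nu_0^{\otimes N}.
$$
The mean of $\nu_0$ is $\pi/(\ell(1-\pi))=a/t$. As in [20], it follows that
$$
\mathbb E_QR=\frac{\operatorname{adj}(I+aXX^\top)}{\det(I+aXX^\top)}=(I+aXX^\top)^{-1}.
$$
Changing one count changes $R$ by a matrix of rank at most one and norm at most $1$. So (S3) applies to $\operatorname{tr}(BR)$ for every $\|B\|\le1$. Duality gives (iii).

*Step 5 (one draw).* Setting $w_i$ to zero changes the log-determinant by at most $\log(1+tw_iK_{ii})\le\sqrt{tw_iK_{ii}}$. The Efron–Stein inequality gives the stated variance. □

*Corollary 1.* Assume (b). The laws $\mathbb E\mu_{K_D}$ and $\mu_K\boxtimes\nu$ both converge weakly to $H\boxtimes\nu$, and both have bounded first moments. Hence $\Delta_N(t)\to0$ for every $t$.

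The numbers $\pi,a,\ell,\theta$ converge to those defined with $H$ in place of $\mu_K$, and the limiting $\theta$ is positive. The map $a\mapsto\Pi_a$ is norm continuous on $(0,\infty)$, uniformly in $K$. Theorem 2(ii) therefore gives (3) at the limiting value $a(t)$. These values fill an interval as $t$ varies, so Lemma 1(i) applies. □

## S-D. Proofs of Lemma 3 and Corollary 2 (reduced words)

Let $g'$ be an independent copy of $g$, and put $g_u=ug+\sqrt{1-u^2}\,g'$. For Lipschitz $C^1$ functions we use the Gaussian covariance identity [26] and the $L^4$ Poincaré inequality [29]:
$$
\operatorname{Cov}(F,G)=\int_0^1\mathbb E\langle\nabla F(g_u),\nabla G(g)\rangle\,du,\qquad\mathbb E|F-\mathbb EF|^4\le C\,\mathbb E|\nabla F|^4. \tag{S4}
$$
Constants below do not depend on $N$.

Multiplication by a bounded diagonal matrix preserves nullity. It therefore suffices to treat
$$
W=M_0D_1M_1\cdots D_kM_k.
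$$
We use induction on $k$. The case $k=0$ is Lemma 1(i). Write $D_r=\operatorname{diag}(w^r)$ and $G_r=\partial w^r/\partial g$. Factor $W=A_rD_rB_r$, where $A_r=M_0D_1\cdots M_{r-1}$ is null by induction.

*Step 1 (fluctuation).* The product rule gives
$$
\nabla W_{ij}=\sum_r\sum_l(A_r)_{il}(B_r)_{lj}\nabla w_l^r.
$$
Since $\|G_r\|\le L$, we have $|\nabla W_{ij}|^2\le C\sum_r[(A_r\circ A_r)(B_r\circ B_r)]_{ij}$. Use (S4) and $\|B_r\circ B_r\|\le\|B_r\|^2\le C$ to obtain
$$
\sum_{i,j}\mathbb E|W_{ij}-\mathbb EW_{ij}|^4\le C\sum_r\mathbb E\|A_r\circ A_r\|_F^2=CN\sum_r\|A_r\|_{[4]}^4=o(N).
$$

*Step 2 (mean).* Write $W=M_0D_1V$. Then
$$
\mathbb E(D_1V)_{ij}=\mathbb Ew_i^1\,\mathbb EV_{ij}+\operatorname{Cov}(w_i^1,V_{ij}).
$$
By (5), the first term has squared Frobenius norm at most $C\sum_i(\mathbb Ew_i^1)^2=o(N)$.

For $r\ge2$, factor $V=A_r'D_rB_r$, where $A_r'=M_1D_2\cdots M_{r-1}$ is null by induction. By (S4), the matrix of covariances equals
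$$
\sum_{r=2}^k\int_0^1\mathbb E\bigl[(\Gamma_r\circ A_r')B_r\bigr]\,du,\qquad\Gamma_r=G_1(g_u)G_r(g)^\top.
$$
Since $\|\Gamma_r\|\le L^2$, Hölder's inequality gives
$$
\mathbb E\|\Gamma_r\circ A_r'\|_F\le\sqrt N\,\|\Gamma_r\|_{[4]}\|A_r'\|_{[4]}=o(\sqrt N).
$$
The matrix $M_0$ is deterministic and bounded, so $\|\mathbb EW\|_F^2=o(N)$. The entries of $\mathbb EW$ are bounded, and hence $\mathbb EW$ is null. Together with Step 1, this proves Lemma 3. □

*Corollary 2.* Write $w_i=q(g_i^1)$ with $q\ge0$ measurable. Choose a smooth compactly supported $r$ with $\mathbb E(r-\sqrt q)^2\le\delta$ under the standard Gaussian law. Put $D_\delta=\operatorname{diag}(r(g_i^1)^2)$ and $K_L=\min(K,L)$, the minimum taken on eigenvalues.

Centered polynomials in $K_L$ are matrix letters, and centered polynomials in $D_\delta$ are diagonal letters. Every nonempty reduced word in them has normalized trace tending to zero in probability. This follows from Lemma 3, or from the law of large numbers for a single diagonal letter. So $K_L$ and $D_\delta$ are asymptotically free, and (1) holds for this bounded pair with its own limiting laws.

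It remains to remove the two approximations. First, $\operatorname{rank}(K-K_L)\le N(H([L,\infty))+o(1))$. Second,
$$
\frac1N\,\mathbb E\bigl\|K_L^{1/2}(D^{1/2}-D_\delta^{1/2})\bigr\|_F^2\le\frac{\delta\operatorname{tr}K}{N}.
$$
The rank inequality and the Hoffman–Wielandt inequality for singular values control the corresponding changes of spectrum. Let $L\to\infty$ and $\delta\to0$, using the weak continuity of $\boxtimes$. □

## S-E. Proof of Proposition 1 (Gaussian limits)

Every program vector is an odd $C^2$ function of $g$, with Lipschitz constant bounded in $N$. Its coordinates are therefore centered and, by (S4), have uniformly bounded fourth moments. We prove (6) by induction on the maximal depth, for all programs at once. At depth $0$ it is exact.

*Step 1 (two copies).* Fix $u\in[0,1]$. Evaluate all vectors of less than maximal depth at both $g$ and $g_u$. Together they form a program of smaller depth in the inputs $(g,g')$. The condition in (P2) is preserved, because each copy has the original law.

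Apply any bounded $C^1$ function with bounded gradient to the rows of this program, and subtract its expectation under the Gaussian limit. By the induction hypothesis, the result satisfies (5). A product of two diagonal letters of this form is a scalar plus another such letter. The same holds for matrix letters. The scalars depend only on $H$, $u$ and the program.

*Step 2 (Jacobians).* Call a word *admissible* if it is $I$ or a reduced word beginning with a matrix letter. Each block $\partial z^j/\partial g^b$ is a fixed linear combination of admissible words. This is immediate for (P0) and (P1). For (P2), the block is
$$
M\sum_l\operatorname{diag}\bigl(\partial_lf(z_i)\bigr)\,\frac{\partial z^l}{\partial g^b},
$$
and the diagonal factors are letters because $\mathbb E\nabla f(Z)=0$.

*Step 3 (products of Jacobians).* We claim that if $U$ and $V$ are admissible, then $UV^\top$ is a scalar multiple of $I$ plus a null matrix. Use induction on the total length.

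If one word is $I$, or if their last letters are of different kinds, then $UV^\top$ is $I$ or a reduced word containing a matrix letter. Lemma 3 applies.

Otherwise, write the product of the two last letters as a letter plus a scalar. The first term gives a reduced word that still contains a matrix letter, so it is null. The second gives a scalar multiple of $U'V'^\top$ for shorter admissible words. This proves the claim.

*Step 4 (characteristic functions).* Fix $\alpha\in\mathbb R^k$. Let $Y=\sum_j\alpha_jz^j$, with Jacobian $J$, and set $\Gamma_i(u)=[J(g_u)J(g)^\top]_{ii}$. Steps 2 and 3 give a scalar $\gamma(u)$, depending only on $H$, $\alpha$, $u$ and the program, such that
$$
\frac1N\sum_i\mathbb E|\Gamma_i(u)-\gamma(u)|\to0.
$$
All these quantities are uniformly bounded. Put $v=\int_0^1\gamma(u)\,du$ and $e_i=\int_0^1\mathbb E|\Gamma_i(u)-\gamma(u)|\,du$. Dominated convergence gives $N^{-1}\sum_ie_i\to0$. By (S4), $v=\lim N^{-1}\sum_i\operatorname{Var}Y_i$. So $v$ is a nonnegative quadratic form in $\alpha$, and we take it as the covariance form of $Z$.

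Let $\chi_i(s)=\mathbb Ee^{\mathrm isY_i}$. Since $\mathbb EY_i=0$, the covariance identity gives
$$
\chi_i'(s)=-s\int_0^1\mathbb E\bigl[e^{\mathrm isY_i}\Gamma_i(u)\bigr]\,du.
$$
Thus $|\chi_i'(s)+sv\chi_i(s)|\le|s|e_i$. Integrating over $[0,1]$ gives $|\chi_i(1)-e^{-v/2}|\le e_i$.

*Step 5 (conclusion).* Suppose (6) fails for a real $f$. Along a subsequence there are then sets of at least $\delta N$ indices on which $\mathbb Ef(z_i)-\mathbb Ef(Z)$ has one sign and modulus at least $\delta$. By Step 4 and Lévy's continuity theorem, the average law of $z_i$ over these sets converges to the law of $Z$. This is a contradiction.

For Lipschitz $f$, the Gaussian Poincaré inequality gives $\operatorname{Var}(N^{-1}\sum_if(z_i))=O(1/N)$. So the empirical law of the rows converges weakly in probability to the law of $Z$. The continuous mapping theorem and the uniform fourth moment bound give the last assertion. □

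## S-F. Proof of Theorem 3 (sufficiency)

*Step 1 (Gaussian inputs).* The estimator depends on $\xi$ only through $X^\top\xi$, which has the law of $K^{1/2}g^1$. Realize $s_i=\operatorname{sign}(g_i^2)$ and $\beta_i=q(|g_i^2|)$ for a suitable measurable $q$. Put $\beta^s=S\beta$ and $\hat b=S\hat\beta$. Then $\hat b$ minimizes $\mathcal L+\Phi$, where
$$
\mathcal L(b)=\tfrac12\|K^{1/2}(b-\beta^s)-\sigma g^1\|^2,\qquad\Phi(b)=\sum_i\rho(s_ib_i).
$$
The proximal maps of $\mathcal L$ and $\Phi$ are
$$
\mathsf J(v)=(I+K)^{-1}(v+K\beta^s+\sigma K^{1/2}g^1),\qquad\mathsf P(v)_i=s_i\operatorname{prox}_\rho(s_iv_i).
$$

*Step 2 (a closed class).* Call a sequence of random vectors $x$ *representable* if, for every $\delta>0$, there are a program $z$ and $F\in\mathcal F$ with
$$
\limsup_N\frac1N\,\mathbb E\|x-F(z)\|^2\le\delta.
$$
The program and $F$ must be the same for all flat designs with limit $H$.

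This class is linear and closed under approximation in the displayed seminorm. It contains $g^1$. It also contains $\beta^s$, which is an odd square-integrable function of $g^2$ applied coordinatewise.

*Closure under $\varphi(K)$, for $\varphi\in C[0,\infty]$.* These matrices are bounded, so it suffices to consider $x=F(z)$. Write $F(z)=f(z)+\sum_jc_jz^j$ with $c=\mathbb E\nabla F(Z)$. By the definition of a program, $\varphi(K)F(z)$ is then a sum of terms $\psi(K)x'$. Here $\psi\in C[0,\infty]$, and $x'$ is either of depth $0$ or of the form $\tilde f(z)$ with $\tilde f\in\mathcal F$ and $\mathbb E\nabla\tilde f(Z)=0$. Now
$$
\psi(K)x'=\Bigl(\int\psi\,dH\Bigr)x'+\psi^\circ(K)x',
$$
and the last vector can be appended to the program by (P1) or (P2).

*Closure under $\mathsf P$.* This map is $1$-Lipschitz, so again take $x=F(z)$, with $g^2$ included in the program. Then $\mathsf P(x)_i=G(z_i)$, where $G$ is odd, has linear growth, and is continuous outside $\{g^2=0\}$. Approximate $G$ in $L^2$ of the law of $Z$ by an odd smooth compactly supported function $\tilde F$. Proposition 1, applied to $(G-\tilde F)^2$, transfers this approximation to the vectors.

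The functions $1/(1+x)$, $x/(1+x)$ and $\sqrt x/(1+x)$ lie in $C[0,\infty]$. So the class is also closed under $\mathsf J$.

*Step 3 (the estimator is representable).* Run the Peaceman–Rachford iteration [30]:
$$
v^0=0,\qquad b^r=\mathsf P(v^r),\qquad v^{r+1}=(2\mathsf J-I)(2b^r-v^r).
$$
Every $b^r$ is representable. Let $\zeta=-\nabla\mathcal L(\hat b)\in\partial\Phi(\hat b)$ and $v^*=\hat b+\zeta$. Then $\mathsf P(v^*)=\hat b$, and $v^*$ is a fixed point of the iteration.

Strong convexity gives $\langle v^r-v^*,b^r-\hat b\rangle\ge(1+\lambda)\|b^r-\hat b\|^2$. Since $2\mathsf J-I$ is nonexpansive,
$$
\|v^{r+1}-v^*\|^2\le\|2(b^r-\hat b)-(v^r-v^*)\|^2\le\|v^r-v^*\|^2-4\lambda\|b^r-\hat b\|^2.
$$
Summing and using convexity gives
$$
\Bigl\|\frac1k\sum_{r<k}b^r-\hat b\Bigr\|^2\le\frac{\|v^*\|^2}{4\lambda k}.
$$

Comparing the objective at $\hat b$ and at $\beta^s$ gives $\Phi(\hat b)\le\sigma^2\|g^1\|^2/2+\sum_i\rho(\beta_i)$. Hence $\mathbb E\|\hat b\|^2\le CN$. Convexity and quadratic growth give $|\zeta_i|\le C(1+|\hat b_i|)$. So $\mathbb E\|v^*\|^2\le CN$ with $C$ independent of $K$, and $\hat b$ is representable.

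*Step 4 (the limit).* Choose $F_1(z)$ and $F_2(z)$ approximating $\beta^s$ and $\hat b$ within $\delta\le1$. By the condition on $h$ and the Cauchy–Schwarz inequality,
$$
\limsup_N\mathbb E\Bigl|\mathcal R_N-\frac1N\sum_ih\bigl(s_iF_1(z_i),s_iF_2(z_i)\bigr)\Bigr|\le C\sqrt\delta.
$$
By Proposition 1, the subtracted average converges in $L^1$ to a constant $\Psi_\delta$, which is the same for every flat design with limit $H$. These constants satisfy $|\Psi_\delta-\Psi_{\delta'}|\le C(\sqrt\delta+\sqrt{\delta'})$. Their limit as $\delta\to0$ is $\Psi(H)$.

By Lemma 1, every subsequence of the designs $XO$ has a further subsequence that is almost surely flat. Conditioning on $O$ proves the claim for $XO$.

*Step 5 (general penalties).* Suppose $\|K\|$ is bounded. Quadratic growth was used only to bound $\hat b$ and $\zeta$. Choose $x_0$ with a subgradient $\zeta_0\in\partial\rho(x_0)$, and put $b_0=x_0S\mathbf 1$. Strong convexity gives
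$$
\lambda\|\hat b-b_0\|\le\|\nabla\mathcal L(b_0)+\zeta_0S\mathbf 1\|.
$$
Thus $\hat b$ and $\zeta=-\nabla\mathcal L(\hat b)$ again have second moments $O(N)$. The constants now depend on the norm bound, but any two design sequences being compared have a common bound. □

## S-G. Proof of Theorem 4 (necessity)

The prior is symmetric and $\rho,h$ are even, so we may omit $S$. Put
$$
\Sigma=a\Pi_a,\qquad R=(K+a^{-1}I)^{-1}=aI-\Sigma.
$$
At $\varepsilon=0$, the estimator $x=RX^\top y$ is centered Gaussian with covariance $R(aK^2+K)R=\Sigma$.

*Step 1 (expansion).* The perturbed estimator satisfies $x^\varepsilon=x+\varepsilon R\sin x^\varepsilon$, with the sine applied coordinatewise. Since $\|R\|\le a$,
$$
\|x^\varepsilon-x\|\le\varepsilon a\sqrt N,\qquad\|x^\varepsilon-x-\varepsilon R\sin x\|\le\varepsilon^2a^2\sqrt N.
$$
We have $\mathbb E\cos x_i=e^{-\Sigma_{ii}/2}$ and $\mathbb E\sin x_i\sin x_j=e^{-(\Sigma_{ii}+\Sigma_{jj})/2}\sinh\Sigma_{ij}$. Taylor's formula therefore gives $|\mathbb E\mathcal R_N-A_N+\varepsilon B_N|\le2\varepsilon^2a^2$, where
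$$
A_N=\frac1N\sum_ie^{-\Sigma_{ii}/2},\qquad B_N=\frac1N\sum_{i,j}R_{ij}\,e^{-(\Sigma_{ii}+\Sigma_{jj})/2}\sinh\Sigma_{ij}.
$$
The same expansion holds for $XO$, with $A_N,B_N$ replaced by their averages $A_N^O,B_N^O$ over $O$. Since $\mathcal R_N$ is bounded, the hypothesis at $\varepsilon=0$ gives $A_N-A_N^O\to0$. Letting $N\to\infty$ and then $\varepsilon\downarrow0$ gives $B_N-B_N^O\to0$.

*Step 2 (diagonal entries).* Put $\tau=a\pi_H(a)$. By Lemma 1(ii), $A_N^O\to e^{-\tau/2}$. The average of the $\Sigma_{ii}$ tends to $\tau$, and $e^{-x/2}$ is strongly convex on $[0,a]$. Hence $A_N\to e^{-\tau/2}$ forces
$$
\frac1N\sum_i(\Sigma_{ii}-\tau)^2\to0. \tag{S5}
$$

*Step 3 (off-diagonal entries).* The row sums $\sum_j|R_{ij}\sinh\Sigma_{ij}|$ are bounded by a constant depending only on $a$. So (S5) gives
$$
B_N=e^{-\tau}\Bigl[(a-\tau)\sinh\tau-\frac1N\operatorname{tr}\Sigma^2+\tau^2-E_N\Bigr]+o(1),
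$$
where
$$
E_N=\frac1N\sum_{i\ne j}\bigl(\Sigma_{ij}\sinh\Sigma_{ij}-\Sigma_{ij}^2\bigr).
$$
The same formula holds for $B_N^O$, with the same trace and with $E_N$ replaced by its average $E_N^O$ over the rotated designs.

On $[-a,a]$ we have $x^4/6\le x\sinh x-x^2\le C_ax^4$. Lemma 1(ii) gives $E_N^O\to0$, and hence $E_N\to0$. Thus $N^{-1}\sum_{i\ne j}\Sigma_{ij}^4\to0$. Together with (S5), this is (3). □

## S-H. Proofs of Corollaries 3 to 5

*Corollary 3.* The Gaussian design is rotationally invariant, so it is flat in probability by Lemma 1(ii). By Remarks 1 and 2, its regression limits are $\Psi(H)$, and the Gram spectrum of a random half, padded with zeros, converges to $H\boxtimes\mathrm{Bernoulli}(1/2)$. The condition on a random half of $X$ is therefore (1) for this count law. Theorem 1 gives both directions. □

*Corollary 4.* By [31], the sample covariance matrix of i.i.d. copies of a regular vector obeys the Marchenko–Pastur law at every limiting aspect ratio in $(0,\infty)$. This gives the required limit of $\mu_K$, and $\mathbb E\operatorname{tr}K=N$.

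If the columns are i.i.d., so is any half of them. If the rows are i.i.d., restricting a regular vector to any deterministic half of its coordinates leaves it regular, as one sees by padding $A$ with zeros. In both cases the Marchenko–Pastur law holds along every deterministic sequence of halves, and hence for a uniformly random half. Corollary 3 applies. □

*Corollary 5.* Here $K^2=(N/n)K$, so $\Pi_a=\kappa_NK$ with $\kappa_N=a/(1+aN/n)$. The diagonal entries of $\Pi_a$ all equal $\kappa_N$, which tends to $\pi_H(a)>0$. Condition (3) thus reduces to the stated one. The last claim follows from $\sum_{j\ne i}\langle x_i,x_j\rangle^2=N/n-1$. □
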